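\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,paralist,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\def\mc{\mathcal}
\def\mb{\mathbf}
\def\mbb{\mathbb}

\begin{document}
\title{Optimal linear localization in mobile networks\\ with time-independent memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we localize $N$ mobile agents that communicate only through two-way pairwise contacts, in the presence of at least one anchor. The agents measure their motion and their relative positions along common axes, with zero-mean, uncorrelated noise of known covariance. We give a distributed algorithm with which, for \emph{any} motion, each agent computes exactly the best linear unbiased estimate from all measurements that could have reached it. An agent stores $O(N^3)$ real numbers, however long the network stays disconnected. If the contact covariances are nonsingular, $O(N^2)$ numbers suffice, and this order is necessary for any exact algorithm whose memory depends continuously on its inputs.

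Localization via virtual convex hulls was previously shown to converge asymptotically, without noise, under a growth condition on the lengths of certain time intervals called slices. With the same noiseless data and $O(N)$ memory, we obtain the exact locations after $N(N+1)/2$ slices of arbitrary lengths. For noise covariances bounded above and below, we characterize the motions for which the error stays bounded and, if the motion is measured exactly, those for which it vanishes. Finally, when slowly moving agents keep a square region covered, one anchor gives a mean-square error bounded independently of the number of agents and the size of the region.
\end{abstract}

\section{Introduction}\label{sec1}
Localization is the task of finding the coordinates of the nodes of a network from local measurements and a few nodes with known locations, called anchors. Centralized methods collect all measurements in one place, while distributed methods let each agent work with what its neighbors tell it. In static networks, barycentric coordinates turn distances into linear equations that can be solved by local iterations~\cite{diloc}, and the accuracy of linear estimation from relative positions is governed by effective resistances~\cite{bh}. In mobile networks, neighborhoods change, an agent may be alone for a long time, and errors in the measured motion accumulate.

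With noisy data, the main obstacle is that two agents who meet may already share some measurements, and must not count them twice. Decentralized Kalman filters~\cite{rb,kia} reproduce the centralized estimate, but every update has to reach the whole team. Ref.~\cite{leung} is exact under sparse communication, but the agents store and forward raw measurements, which pile up while part of the team is out of reach. Covariance intersection~\cite{ci} and the filter of~\cite{luft} need only pairwise contacts and fixed memory, and they bound or approximate the correlations. In decentralized data fusion, exact methods likewise restrict the topology or track the pedigree of the data, see~\cite{dagan}. Recent work includes consensus-based and ADMM-based estimators~\cite{clipse,admm} and the comparative study~\cite{comp}.

Safavi and Khan~\cite{sk} proposed a linear algorithm for mobile networks, in which an agent updates when it lies in a \emph{virtual convex hull} of three nodes that it met earlier. They divide time into \emph{slices}, in each of which anchor information spreads to all agents. Their main result~\cite[Theorem~2]{sk} states that the estimates converge asymptotically if there is no noise, the self-weights and anchor weights are bounded below, and infinitely many slices have lengths that obey a logarithmic growth bound. At least four nodes are required. The analysis rests on~\cite{ltv}, and the later convergence theorem in~\cite{tro} has the same form; see also the survey~\cite{survey}. The error under noise is studied in~\cite{sk} by simulation.

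In this paper, we remove the growth condition and the weight bounds, and we allow noise. Our main contribution, Theorem~\ref{thm1}, is a linear algorithm that gives each agent, at every time and for every motion, the best linear unbiased estimate from all the data that could have reached it. The number of stored quantities does not grow with time. We assume two-way contacts, measurements along common axes, and zero-mean, uncorrelated noise with known covariances. To our knowledge, no earlier localization algorithm is exact for arbitrary pairwise contacts with such memory. We complement this result as follows.
\begin{enumerate}[(i)]
\item For nonsingular contact covariances, we use $O(N^2)$ real numbers per agent. This order is the least possible for exact algorithms with continuous memory (Theorem~\ref{thm2}).
\item With only the noiseless barycentric data of~\cite{sk} and $O(N)$ memory, localization is exact after $N(N+1)/2$ slices, whatever their lengths (Theorem~\ref{thm3}).
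\item Under two-sided bounds on the covariances, we give necessary and sufficient conditions for a bounded error and, with exact motion vectors, for a vanishing error (Theorem~\ref{thm4}).
\item If slowly moving agents cover a square and contact all nodes in range, one anchor keeps the error below a constant that depends only on the noise levels (Theorem~\ref{thm5}).
\end{enumerate}
The price is in the messages, which are longer than the single estimate exchanged in~\cite{sk}.

Several of our tools come from elsewhere. We order events causally, as in~\cite{lamport}, and compare the agents' knowledge by vector clocks~\cite{mattern}. The partition of a causal past into \emph{zones} is due to Genest and Muscholl~\cite{gm}, see also~\cite{ggmw}; it was devised for Zielonka's theorem on asynchronous automata~\cite{ziel}. Keeping only those past events to which new data can still attach is also the idea behind optimal clock synchronization in~\cite{ops}. Our compression step is a form of square-root information filtering~\cite{bierman}, and our $O(N^2)$ algorithm uses the classical Hamiltonian form of the Riccati recursion~\cite{vaughan}. What we add is that these filtering operations can be carried out locally, without loss, under any sequence of contacts.

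Section~\ref{sec2} states the model. Section~\ref{sec3} develops the space-time description of the data, and Section~\ref{sec4} gives the algorithms. We analyze them in Section~\ref{sec5}, study the size of the error in Section~\ref{sec6}, and conclude in Section~\ref{sec7}.

\section{Preliminaries and Problem Formulation}\label{sec2}
Let $\Omega=\{1,\ldots,N\}$ be the agents, and let $\kappa$ be a set of $M\geq1$ anchors. The true location of node $i$ at time $k\geq0$ is the column vector $\mb{x}_k^{i\ast}\in\mbb{R}^2$. Each time step $k\geq1$ begins with a \emph{move} of every agent, which the agent measures as
\begin{equation}\label{move}
\widehat{\mb{x}}_k^i=\mb{x}_k^{i\ast}-\mb{x}_{k-1}^{i\ast}+\text{noise}.
\end{equation}
In each step $k\geq0$, finitely many \emph{contacts} then take place, in any order. A contact involves an agent $i$ and another node $j$ within the communication radius $r$. The measured distance and direction give
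\begin{equation}\label{contact}
\widehat{\mb{z}}_k^{ij}=\mb{x}_k^{i\ast}-\mb{x}_k^{j\ast}+\text{noise}.
\end{equation}
If $j$ is an anchor, we add its location and regard the result as a measurement of $\mb{x}_k^{i\ast}$. The motion and the sequence of contacts are arbitrary, and the agents do not know them in advance. If they are random, we condition on them. \emph{The problem is for each agent to estimate its current location as accurately as the contacts permit, without an initial estimate.}

{\bf Main idea:} A batch of past measurements is connected to all other measurements only through the locations where the agents' trajectories enter and leave the batch. These are virtual locations in the sense of~\cite{sk}, since the agents may have moved on. We replace each batch by a few linear equations among them.

{\bf Challenges and our approach:} A compressed batch cannot be split again. It must therefore be chosen so that any agent met in the future knows all of it or none of it. At most $N^2$ batches are enough for this purpose (Section~\ref{zones}).

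We make the following assumptions.

{\bf A0:} Anchors know and announce their locations. They do not relay other information.

{\bf A1:} The agents obtain the measurements in Eqs.~\eqref{move} and~\eqref{contact}.

{\bf A2:} The agents know $N$ and their own indices. Two agents in contact exchange messages reliably in both directions, and there is no other communication between agents.

{\bf A3:} Given the motion and the contacts, the noises of different measurements are uncorrelated and have zero mean. Each covariance is known to the agents that take the measurement. It may be singular or zero.

Assumption {\bf A1} requires each agent to know its heading. In~\cite{sk}, the motion vector is expressed along the global axes, and an agent measures the angle between its heading and the line of sight to a neighbor. If the motion vector is exact, one nonzero move therefore reveals the heading, and Eq.~\eqref{contact} holds with noise along the line of sight. If the motion vector is noisy, a known heading, e.g., from a compass, is an additional assumption. Theorem~\ref{thm3} does not use Eq.~\eqref{contact}.

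We count memory in real numbers and assume exact arithmetic. The algorithms also keep integer \emph{counters}, which are at most the number of measurements taken so far.

\section{A Space-Time Approach towards Localization}\label{sec3}
We call each move and each contact an \emph{event} of the one or two agents involved. Write $e\preceq f$ if $e=f$, or if there is a sequence of events from $e$ to $f$, in order of occurrence, in which successive events share an agent. A finite set of events is \emph{closed} if it contains $e$ whenever it contains some $f\succeq e$. The \emph{view} $\mc{V}_i$ of agent $i$ is the closed set of all $e\preceq f$, where $f$ is the latest event of $i$.

For a set $Z$ of events, we stack the measurements as
\begin{equation}\label{model}
\mb{y}_Z=H_Z\mb{x}^\ast+\nu_Z,\qquad \mathrm{Cov}(\nu_Z)=\Sigma_Z.
\end{equation}
Here $\mb{x}^\ast$ collects the locations of all agents at all times so far, and $\Sigma_Z$ is block diagonal with one block $\Sigma_e$ per event. We refer to the unknown $\mb{x}_t^{l\ast}$ as the location $(l,t)$.

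\subsection{The best estimate available to an agent}
Let the row vector $c$ select one coordinate of the current location of agent $i$. With $Z=\mc{V}_i$, consider
\begin{equation}\label{blue}
\min_\lambda\ \lambda\Sigma_Z\lambda^\top\quad\text{subject to}\quad\lambda H_Z=c.
\end{equation}
A feasible row vector $\lambda$ is a minimizer if and only if
\begin{equation}\label{orth}
\lambda\Sigma_Z\mu^\top=0\quad\text{whenever}\quad\mu H_Z=0.
\end{equation}
In particular, all minimizers give the same value $\lambda\mb{y}_Z$ almost surely. These values, for the two coordinates, form the \emph{best estimate}. We write $\mc{E}_k^i$ for its mean-square error at the end of step $k$, i.e., the sum of the two minima, and set $\mc{E}_k^i=\infty$ if Eq.~\eqref{blue} is infeasible.

\begin{lem}\label{lem1}
Fix the sequence of contacts and the covariances, and regard $\mb{x}^\ast$ as a free parameter. Consider the output of agent $i$ at step $k$ under any distributed algorithm, with unlimited memory and messages. If this output is affine in the measurements and unbiased for all $\mb{x}^\ast$, its mean-square error is at least $\mc{E}_k^i$. If the noise is jointly Gaussian, the supremum over $\mb{x}^\ast$ of the mean-square error is at least $\mc{E}_k^i$ for every algorithm.
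\end{lem}

The proof is standard and is given in Appendix~\ref{app1}. Since $\mb{x}^\ast$ is free, this benchmark does not use a map of the region, or the range-free information in the presence or absence of a contact.

\subsection{Tracking shared measurements}\label{zones}
For a closed set $V$, the \emph{label} of an event $e$ is
\begin{equation*}
K_V(e)=\{l\in\Omega:\ e\preceq f\text{ for some event $f\in V$ of $l$}\}.
\end{equation*}
It lists the agents that have heard of $e$ within $V$, and it is empty if $e\notin V$. A \emph{zone} of $V$ is a maximal nonempty set of events of $V$ with the same label. The next lemma contains the properties of the zones of~\cite{gm} that we need.

\begin{lem}\label{lem2}
Let $\mc{V}_i$ and $\mc{V}_j$ be the views of two agents at the same moment.
\begin{enumerate}[(i)]
\item Each zone of $\mc{V}_i$ is contained in $\mc{V}_j$ or is disjoint from it.
\item If $W\supseteq\mc{V}_i$ is closed, each zone of $\mc{V}_i$ lies in one zone of $W$.
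\item Each agent has events in at most $N$ zones of $\mc{V}_i$, and its events in one zone are consecutive among its own events.
\end{enumerate}
\end{lem}

We prove it in Appendix~\ref{app2}. As an example, ignore the moves and suppose that agents $1$ and $2$ meet, then $1$ and $3$, and then $2$ and $4$. The view of agent $3$ has two zones: the first contact, with label $\{1,2,3\}$, and the second, with label $\{1,3\}$. If agent $3$ now meets agent $4$, the first zone is exactly what they have in common.

\subsection{Compressing past measurements}
A location $(l,t)$ is \emph{interior} to $Z$ if $Z$ contains the move of $l$ into this location, the move out of it, and all contacts of $l$ at time $t$. An interior location occurs in no event outside $Z$, past or future. The other locations that occur in $Z$ form its \emph{boundary} $\partial Z$. By Lemma~\ref{lem2}(iii), the boundary of a zone consists of the earliest and the latest location, within the zone, of each agent involved.

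\begin{definition}
Call a row vector $\lambda$ admissible for $Z$ if $\lambda H_Z$ vanishes at all interior locations of $Z$. A summary of $Z$ is a triple $(T\mb{y}_Z,\,TH_Z,\,T\Sigma_ZT^\top)$, where the rows of $T$ are admissible and, for every admissible $\lambda$, some $\lambda'$ in the row space of $T$ satisfies
\begin{equation}\label{summary}
\lambda'H_Z=\lambda H_Z,\qquad\lambda'\Sigma_Z\lambda'^\top\leq\lambda\Sigma_Z\lambda^\top.
\end{equation}
\end{definition}

The matrix $T$ is not stored, and only the boundary columns of $TH_Z$ are kept. A single measurement is its own summary.

\begin{lem}\label{lem3}
Let $Z$ be the disjoint union of $Z_1,\ldots,Z_p$. Stack summaries of these sets into one triple $(\mb{y},H,\Sigma)$, with $\Sigma$ block diagonal.
\begin{enumerate}[(i)]
\item From this triple and $\partial Z$, one can compute by linear algebra a summary of $Z$ with at most $2|\partial Z|$ rows.
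\item If $Z=\mc{V}_i$, then solving Eq.~\eqref{blue} with this triple in place of the raw data gives the best estimate, whenever it exists.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app3}. We call the operation in (i) \emph{merging}.

\section{Optimal Mobile Localization: Algorithms}\label{sec4}
In the first two algorithms, agent $i$ keeps a counter $n_l^i$ for each agent $l$, equal to the number of events of $l$ in $\mc{V}_i$. Thus the $s$-th event of $l$ lies in $\mc{V}_i$ exactly when $s\leq n_l^i$. At a contact, two agents first take the entrywise maximum of their counters. At every event, the entries of the agents involved increase by one.

\subsection{The zone algorithm}
For each zone of its view, an agent stores the label and a summary. For each agent involved in the zone, it also stores the serial numbers of that agent's first and last events there, and the times of its boundary locations. These records let it look up the label of any event from a serial number. Initially there are no zones.

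At a move or an anchor contact, agent $i$ gives the new event the label $\{i\}$ and merges it with the zone of that label, if there is one. At a contact $g$ between agents $i$ and $j$, they exchange their memories. Both then perform the following steps, in which $\mc{V}_i$ and $\mc{V}_j$ are the views just before $g$.
\begin{enumerate}[(i)]
\item \emph{Select.} Keep all zones of $\mc{V}_j$. Test one event of each zone of $\mc{V}_i$, and keep the zone if that event is not in $\mc{V}_j$.
\item \emph{Relabel.} Give $g$ the label $\{i,j\}$. For each kept zone, pick one of its events $e$ and give the zone the label
\begin{equation}\label{relabel}
K_{\mc{V}_i}(e)\cup K_{\mc{V}_j}(e)\cup\{i,j\}.
\end{equation}
\item \emph{Merge.} Merge the sets that now have equal labels, and join their ranges of serial numbers.
\end{enumerate}
An agent computes its estimate by Lemma~\ref{lem3}(ii).

\subsection{The multiplier algorithm}
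Suppose that the covariance of every contact is nonsingular. Those of the moves may still be singular. Let $\xi=(\xi_1,\ldots,\xi_N)\in\mbb{R}^{2N}$ be a trial value of the initial locations. Each agent $l$ stores the coefficients of two affine functions $X_l,F_l:\mbb{R}^{2N}\to\mbb{R}^2$, which represent its current location and a Lagrange multiplier. Initially $X_l(\xi)=\xi_l$ and $F_l=0$.

At a move $e$, agent $l$ sets
\begin{equation}\label{m1}
X_l\leftarrow X_l+\mb{y}_e+\Sigma_eF_l.
\end{equation}
At a contact $e$ that measures $\mb{x}_k^{i\ast}-\mb{x}_k^{j\ast}$, the two agents set
\begin{equation}\label{m2}
\begin{gathered}
w_e=\Sigma_e^{-1}(X_i-X_j-\mb{y}_e),\\
F_i\leftarrow F_i+w_e,\qquad F_j\leftarrow F_j-w_e.
\end{gathered}
\end{equation}
At an anchor contact, the terms with index $j$ are omitted.

Agent $i$ also stores the most recent copy $F_l^i$ of each $F_l$ that it has received, initially zero, with $F_i^i=F_i$. At a contact, both agents keep for each $l$ the copy with the larger counter, and they record the new $F_i$ and $F_j$. To estimate its location, agent $i$ takes any solution $\xi$ of the linear system
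\begin{equation}\label{m3}
F_l^i(\xi)=0,\qquad l\in\Omega,
\end{equation}
and outputs $X_i(\xi)$.

\subsection{The basis algorithm for barycentric data}\label{basis}
We now take the noiseless setting of~\cite{sk}. Each agent $l$ keeps a record of its latest contact with each node. In a \emph{triangulation} at time $t$, it selects a set $\Theta$ of three recorded nodes, met at times $t_j\leq t$, and finds weights $a_j\geq0$ with sum one such that
\begin{equation}\label{bary}
\mb{x}_t^{l\ast}=\sum_{j\in\Theta}a_j\mb{x}_{t_j}^{j\ast}.
\end{equation}
It then deletes these three records.

Each agent $j$ knows its net displacement $\mb{x}_t^{j\ast}-\mb{x}_0^{j\ast}$ and reports it at every contact. Agent $l$ can thus rewrite Eq.~\eqref{bary} as
\begin{equation}\label{bary2}
\mb{x}_0^{l\ast}-\sum_{j\in\Theta\cap\Omega}a_j\mb{x}_0^{j\ast}=\mb{b},
\end{equation}
with a known vector $\mb{b}$. Counting an exact equation twice does no harm, so zones are unnecessary. As in algebraic gossip~\cite{deb}, we keep only a basis. Each agent stores a maximal linearly independent subset of the equations that it has formed or received, and sends this subset at each contact. There are at most $N$ such equations, each with at most four nonzero coefficients. When they determine $\mb{x}_0^{i\ast}$, agent $i$ outputs this vector plus its net displacement.

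\section{Optimal Mobile Localization: Analysis}\label{sec5}
\subsection{Optimality under arbitrary motion}
The following theorem is our main result.

\begin{thm}\label{thm1}
Under {\bf A0--A3}, the following hold for any motion and any sequence of contacts.
\begin{enumerate}[(i)]
\item With the zone algorithm, every agent $i$ outputs the best estimate at every step $k$ with $\mc{E}_k^i<\infty$. It stores at most $36N^3$ real numbers, $O(N^2)$ counters, and $N^3$ label bits.
\item If the contact covariances are nonsingular, the multiplier algorithm outputs the same estimate, and an agent stores $2(N+1)(2N+1)$ real numbers and $N$ counters.
\end{enumerate}
In both cases, messages have the same order of size as the memory, and the number of arithmetic operations per event is polynomial in $N$. The lower bounds of Lemma~\ref{lem1} are thus attained by all agents at all times.
\end{thm}

\begin{proof}
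(i) We show by induction over events that each agent holds the zones of its view, with their labels and summaries. A move or an anchor contact of $i$ adds one event with label $\{i\}$. The other labels do not change, because they already contain $i$.

After a contact $g$ between agents $i$ and $j$, both have the view $W=\mc{V}_i\cup\mc{V}_j\cup\{g\}$. By Lemma~\ref{lem2}(i), the kept zones and $\{g\}$ partition $W$. By Lemma~\ref{lem2}(ii), $K_W$ is constant on each kept zone. An event of $W$ lies in $\mc{V}_i$, lies in $\mc{V}_j$, or equals $g$, and all events of $W$ precede $g$. Hence $K_W(e)$ is given by Eq.~\eqref{relabel}. The last step therefore produces exactly the zones of $W$, and Lemma~\ref{lem3}(i) provides their summaries. This completes the induction, and Lemma~\ref{lem3}(ii) gives the best estimate.

Let $p_Z\leq N$ be the number of agents involved in a zone $Z$. Then $|\partial Z|\leq2p_Z$, so the summary has at most $4p_Z$ rows and $4p_Z$ boundary columns. It consists of at most $4p_Z+32p_Z^2\leq36Np_Z$ numbers. Lemma~\ref{lem2}(iii) gives $\sum_Zp_Z\leq N^2$, from which the three memory bounds follow. All matrices in an update have $O(N^2)$ rows and columns.

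(ii) Write $(\mb{y},H,\Sigma)$ for the raw data of $\mc{V}_i$, and consider the linear system
\begin{equation}\label{kkt}
H\mb{x}-\Sigma w=\mb{y},\qquad H^\top w=0,
\end{equation}
where $w$ has one block $w_e\in\mbb{R}^2$ per event. At a location $(l,t)$, the second equation reads
\begin{equation}\label{node}
w_{\rm in}+\sum_e\pm w_e-w_{\rm out}=0.
\end{equation}
The sum is over the contacts of $l$ at time $t$ in $\mc{V}_i$, with the signs of Eq.~\eqref{m2}. The terms $w_{\rm in}$ and $w_{\rm out}$ belong to the moves into and out of $(l,t)$, and are zero if there is no such move in $\mc{V}_i$.

First, Eq.~\eqref{kkt} has a solution. Its matrix, acting on $(w,\mb{x})$, is symmetric. A vector in the kernel satisfies $w^\top\Sigma w=w^\top H\mb{x}=0$, so $w_e=0$ for all contacts. By Eq.~\eqref{node} and induction on $t$, also $w_e=0$ for all moves. The right-hand side $(\mb{y},0)$ is thus orthogonal to the kernel.

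Next, fix $\xi$ and evaluate Eqs.~\eqref{m1} and~\eqref{m2} at $\xi$ along the events of $\mc{V}_i$. Since $\mc{V}_i$ is closed, we obtain the values of the functions that the agents actually computed. Let $\mb{x}$ collect the values of the $X_l$. For a move $e$ of agent $l$, let $w_e$ be the value of $F_l$ at that move. The first equation in Eq.~\eqref{kkt} then holds by construction. So does Eq.~\eqref{node}, except possibly at the last location of each agent $l$ in $\mc{V}_i$, where its left-hand side is $F_l^i(\xi)$. Hence each solution of Eq.~\eqref{m3} gives a solution of Eq.~\eqref{kkt}. Conversely, by induction over events, each solution of Eq.~\eqref{kkt} arises in this way from its initial locations. Thus Eq.~\eqref{m3} is solvable.

Finally, let $\lambda$ minimize Eq.~\eqref{blue}. For any solution of Eq.~\eqref{kkt}, Eq.~\eqref{orth} with $\mu=w^\top$ gives
\begin{equation*}
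c\mb{x}=\lambda H\mb{x}=\lambda\mb{y}+\lambda\Sigma w=\lambda\mb{y}.
\end{equation*}
So $X_i(\xi)$ is the best estimate. The agent stores $N+1$ affine functions, each with $2(2N+1)$ coefficients.
\end{proof}

The two algorithms differ numerically. The coefficients in the multiplier algorithm can grow exponentially with time, so it should be read as a result about exact arithmetic. In the zone algorithm, if all covariances are nonsingular, we may scale each measurement to have covariance $I$. Every $T$ can then be chosen with orthonormal rows (Appendix~\ref{app3}). The stored covariances are identities, and the other stored entries are at most the Frobenius norm of the scaled raw data $[H_Z\ \mb{y}_Z]$. We do not analyze round-off errors here.

\subsection{The least possible memory}
\begin{thm}\label{thm2}
Let $N\geq3$ and $n=\lceil N/2\rceil$. Suppose that a deterministic distributed algorithm outputs the best estimate for all sequences of contacts, all measured values, and all nonsingular covariances, each covariance being revealed only to the agents involved. Suppose that, for each fixed sequence of contacts, the memory of each agent is a point of $\mbb{R}^D$ that depends continuously on the measurements and covariances. Then $D\geq n(n-1)/2$.
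\end{thm}

\begin{proof}
All contacts below take place at time $0$. We use agents $1,\ldots,n$ and $n-1$ further agents $2',\ldots,n'$. In a first stage, each $a'$ meets $a$, with covariance $I$. In a second stage, each pair $a<b$ in $\{1,\ldots,n\}$ meets, with covariance $\gamma_{ab}^{-1}I$, and the contacts of agent $1$ come last. All measured values are zero. Afterwards, $\mc{V}_1$ contains all events, while the memories of the agents $a'$ do not depend on $\gamma$.

Take the Laplacian with weights $\gamma_{ab}>0$, delete its first row and column, and let $G$ be the inverse of the result. This matrix determines $\gamma$. It is the covariance, in each coordinate, of the least-squares estimates of the differences $\mb{x}_0^{a\ast}-\mb{x}_0^{1\ast}$ from the second stage. The maximum principle gives $G_{ab}\leq G_{aa}$. We show that the memory of agent $1$ after the second stage determines $G$.

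Choose $S\subseteq\{2,\ldots,n\}$ and continue as follows. Agent $1$ and each $a'$, $a\in S$, meet an anchor, with covariance $I$. These agents $a'$ then meet agent $1$, with covariance $tI$ and measured value zero. Agents $2,\ldots,n$ take no part. So the final output of agent $1$, as a function of $t$ and the anchor measurements, is determined by its memory after the second stage.

As $t\to\infty$, this output tends to the least-squares estimate without the last contacts, because the normal equations remain nonsingular in the limit. That estimate combines the anchor measurement of agent $1$, of variance one per coordinate, with one estimate of $\mb{x}_0^{1\ast}$ through each $a\in S$. The latter estimates are uncorrelated with the former and have covariance $\Gamma=2I+(G_{ab})_{a,b\in S}$. The coefficients of the anchor measurements of the agents $a'$, divided by that of agent $1$, therefore form the vector $u=\Gamma^{-1}\mb{1}$.

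Taking $S=\{a\}$ gives $G_{aa}$. For $S=\{a,b\}$, we have
\begin{equation*}
\Gamma_{aa}u_a+G_{ab}u_b=1,\qquad u_b=\frac{2+G_{aa}-G_{ab}}{\det\Gamma}>0,
\end{equation*}
which gives $G_{ab}$. The memory of agent $1$ is thus a continuous injective function of $\gamma\in(0,\infty)^{n(n-1)/2}$. By invariance of domain, $D\geq n(n-1)/2$.
\end{proof}

\subsection{Removing the growth condition for virtual convex hulls}
We return to the setting of Section~\ref{basis}. In~\cite{sk}, a triangulation by agent $l$ is associated with an $N\times N$ matrix that differs from the identity only in row $l$. This row has a self-weight $\alpha\in[0,1)$ on the diagonal and $(1-\alpha)a_j$ in each column $j\in\Theta\cap\Omega$. We call an interval of time steps a \emph{slice} if the product of its matrices has infinity norm less than one. The hypothesis of~\cite[Theorem~2]{sk} provides infinitely many disjoint slices and restricts their lengths. We need only finitely many, with no restriction.

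\begin{thm}\label{thm3}
Assume {\bf A0}, {\bf A2}, exact motion vectors, and exact triangulations as in Section~\ref{basis}. If the time steps $0,\ldots,k$ contain $N(N+1)/2$ disjoint slices, then the basis algorithm gives every agent its exact location at the end of step $k$ and at all later times. Apart from the contact records, an agent stores $O(N)$ numbers.
\end{thm}

\begin{proof}
Regard each triangulation as an event of the agent that performs it. Fix agent $i$ and its view at the end of step $k$. By induction over events, its stored equations span the equations of all triangulations in $\mc{V}_i$. For $l\neq i$, let $t_l^\ast$ be the time of the last event of $l$ in $\mc{V}_i$, or $-\infty$ if there is none. Set $t_i^\ast=\infty$.

We discard a slice $J$ if
\begin{inparaenum}[(a)]
\item it contains some $t_l^\ast$; or
\item it contains a triangulation in $\mc{V}_i$, by some agent $l$, that uses an agent $j$ with $t_j^\ast<\min J$.
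\end{inparaenum}
Rule (a) discards at most $N-1$ slices. In rule (b), we have $t_j^\ast<t_l^\ast$. For a given pair, $\mc{V}_i$ contains at most one triangulation by $l$ after time $t_j^\ast$ that uses $j$. Indeed, the record of $j$ is deleted after use, so two such triangulations would be separated by a contact between $l$ and $j$. This contact would be an event of $j$ in $\mc{V}_i$ after time $t_j^\ast$, which is impossible. Rule (b) thus discards at most $N(N-1)/2$ slices. The total is less than $N(N+1)/2$, so some slice $J$ remains.

Let $U=\{l:t_l^\ast>\max J\}$, which contains $i$. Every triangulation in $J$ by an agent of $U$ lies in $\mc{V}_i$. Since $J$ was not discarded, all agents used in it belong to $U$.

Let $v\in\mbb{R}^N$ satisfy the homogeneous form of Eq.~\eqref{bary2} for all triangulations in $\mc{V}_i$, and suppose that $v_i\neq0$. After a change of sign, $m=\max_{l\in U}v_l>0$. Let $U'=\{l\in U:v_l=m\}$. For a triangulation in $J$ by $l\in U'$, the equation $m=\sum_{j\in\Theta\cap\Omega}a_jv_j$ forces $\sum_{j\in\Theta\cap U'}a_j=1$. In every matrix of the slice, the rows in $U'$ therefore sum to one and are supported on $U'$. The same is true of the product, which contradicts the definition of a slice.

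Hence $v_i=0$ for every homogeneous solution, and the stored equations determine $\mb{x}_0^{i\ast}$. Their span never shrinks, so this remains true afterwards.
\end{proof}

No lower bound on any weight is used, and the records in a virtual hull may be arbitrarily old.

\section{Accuracy under Imperfect Measurements}\label{sec6}
By Theorem~\ref{thm1}, the error of our algorithm is exactly $\mc{E}_k^i$. Any linear unbiased estimate built from the view therefore bounds it from above, even one that the agents could not easily construct. Throughout this section, we assume {\bf A0--A3} and
\begin{equation}\label{bounds}
\begin{aligned}
q_-I&\leq\Sigma_e\leq q_+I&&\text{for all moves},\\
\rho_-I&\leq\Sigma_e\leq\rho_+I&&\text{for all contacts},
\end{aligned}
\end{equation}
in the semidefinite order, with finite constants that may be zero.

\subsection{Bounded and vanishing error}
Let $\tau_k^i$ be the age of the latest anchor contact in $\mc{V}_i$ at the end of step $k$, i.e., $k$ minus the time of that contact. Set $\tau_k^i=\infty$ if there is none. Let $\mc{G}_\infty$ be the graph that joins two nodes if they make contact infinitely often.

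\begin{thm}\label{thm4}
Under {\bf A0--A3} and Eq.~\eqref{bounds}, the following hold for any motion.
\begin{enumerate}[(i)]
\item If $\tau_k^i=\infty$, then $\mc{E}_k^i=\infty$. Otherwise,
\begin{equation}\label{age}
\frac{2q_-}{N}\,\tau_k^i\ \leq\ \mc{E}_k^i\ \leq\ 2q_+\tau_k^i+2N\rho_+.
\end{equation}
In particular, if $q_->0$, then $\limsup_k\mc{E}_k^i<\infty$ if and only if $\limsup_k\tau_k^i<\infty$.
\item Let $q_+=0$. If $\mc{G}_\infty$ has a path from $i$ to an anchor, then $\mc{E}_k^i\to0$, and for jointly Gaussian noise the error also tends to zero almost surely. If there is no such path and $\rho_->0$, then $\inf_k\mc{E}_k^i>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $u\in\mbb{R}^2$ be the unit vector of the coordinate selected by $c$, and write $\lambda_e$ for the block of $\lambda$ that belongs to event $e$.

(i) If $\tau_k^i=\infty$, shifting all locations by $u$ changes $c\mb{x}^\ast$ but not $H_{\mc{V}_i}\mb{x}^\ast$. So Eq.~\eqref{blue} is infeasible.

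Now let $\tau=\tau_k^i<\infty$. The latest anchor contact reaches $i$ through a relay of agents, each of which moves for some time and then meets the next. We may assume that no agent appears twice, since it could keep the information itself. The signed sum of the measurements along the relay is an unbiased estimate of $\mb{x}_k^{i\ast}$. It uses $\tau$ moves and at most $N$ contacts, which gives the upper bound.

For the lower bound, let $\lambda$ be feasible and let $k-\tau<t\leq k$. Shift by $u$ all locations at times $t$ and later. In $\mc{V}_i$, this affects only the moves of step $t$. Thus $\sum_e\lambda_eu=1$, where the sum is over at most $N$ moves, and so $\sum_e\|\lambda_e\|^2\geq1/N$. Summing over $t$ and over the two coordinates gives the bound.

(ii) Take a shortest path from $i$ to an anchor in $\mc{G}_\infty$; it has at most $N$ edges. Since its contacts recur, every event of an agent on the path eventually enters $\mc{V}_i$. For any $m$, the view thus eventually contains $m$ contacts on each edge. The exact moves convert them into measurements of initial locations. Averaging on each edge and summing along the path gives $\mc{E}_k^i\leq2N\rho_+/m$. Hence $\mc{E}_k^i\to0$.

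Let $\varepsilon_k$ be the error in one coordinate, for $k$ so large that $\tau_k^i<\infty$. Since the move of $i$ in step $k+1$ is measured exactly, $\varepsilon_k-\varepsilon_{k+1}$ is a linear unbiased estimate of zero based on the view at step $k+1$. By Eq.~\eqref{orth}, it is uncorrelated with $\varepsilon_{k'}$ for all $k'>k$. The successive differences are therefore uncorrelated, and their variances have a finite sum. In the Gaussian case they are independent, so $\varepsilon_k$ converges almost surely by Kolmogorov's convergence criterion. The limit is zero because $\mc{E}_k^i\to0$.

If there is no path, the component $S$ of $i$ in $\mc{G}_\infty$ contains only agents. The number $m$ of contacts between $S$ and the other nodes is finite. Shifting all locations of the agents in $S$ by $u$ shows that a feasible $\lambda$ satisfies $\sum_e\pm\lambda_eu=1$, where the sum is over these contacts. Hence $\mc{E}_k^i\geq2\rho_-/m$, with $\mc{E}_k^i=\infty$ if $m=0$.
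\end{proof}

Without noise, Eq.~\eqref{age} shows that an agent is exact as soon as any anchor information reaches it. This holds for all $N\geq1$ and $M\geq1$, so the condition $N+M\geq4$ of~\cite[Theorem~3]{sk} is not needed under {\bf A1}.

\subsection{One anchor in a large region}
Ref.~\cite{sk} concludes that, without noise, one anchor serves any number of agents. With noise, the error of a single relay grows linearly with its length. Even the best linear estimate on a static planar lattice, with one measurement per link, has a variance that grows logarithmically with the distance to the anchor~\cite{bh}. A planar network that keeps measuring has a third dimension, time, in which many relays can be averaged. We exploit this by the method of random paths~\cite{lp}, which has been used for estimation on grids in~\cite{abbe}.

\begin{thm}\label{thm5}
Assume {\bf A0--A3} and Eq.~\eqref{bounds}. Let the agents and one anchor lie in the square $[0,Lh]^2$, where $L\geq1$ is an integer and $0<h\leq r/5$. Suppose that, at every step, each point of the square is within distance $h$ of an agent, no agent moves farther than $h$, and each agent makes contact with all nodes within distance $r$. Then
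\begin{equation}
\mc{E}_k^i\leq72\,(q_++\rho_+)\qquad\text{for all }i\in\Omega,\ k\geq2L.
\end{equation}
\end{thm}

\begin{proof}
Let $\Lambda=\{0,\ldots,L\}^2$ and $t_0=k-2L$. Choose $p^-,p^+\in\Lambda$ so that $hp^-$ is nearest to the anchor at time $t_0$ and $hp^+$ is nearest to $\mb{x}_k^{i\ast}$. For each $p\in\Lambda$ and each time $t$, choose an agent $a(p,t)$ within distance $h$ of $hp$ at that time, with $a(p^+,k)=i$.

Draw $z$ uniformly from $\Lambda$. For $0\leq s\leq L$, set
\begin{align*}
p_s&=p^-+\lfloor(s/L)(z-p^-)\rfloor,\\
p_{2L-s}&=p^++\lfloor(s/L)(z-p^+)\rfloor,
\end{align*}
with the floor taken in each coordinate. This is a path in $\Lambda$ from $p^-$ through $z$ to $p^+$, and each of its steps changes each coordinate by at most one. For $1\leq s\leq L$, a given value of a coordinate of $p_s$ or $p_{2L-s}$ arises from at most $\lceil L/s\rceil\leq2L/s$ values of that coordinate of $z$. So $\pi_s=\max_p\mbb{P}(p_s=p)$ satisfies
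\begin{equation}\label{pi}
\pi_s,\ \pi_{2L-s}\leq4/s^2,\qquad1\leq s\leq L.
\end{equation}

Let $b_s=a(p_s,t_0+s)$. Agent $b_0$ meets the anchor at time $t_0$. For $s\geq1$, the agents $b_{s-1}$ and $b_s$ are within $(3+\sqrt2)h<r$ of each other at time $t_0+s$, so they are equal or make contact. Since $b_{2L}=i$, this gives a relay whose events all lie in $\mc{V}_i$. The signed sum of its measurements is an unbiased estimate of $\mb{x}_k^{i\ast}$, and so is the average of this sum over $z$. In the average, the coefficient of an event $e$ is at most $\theta_e$ in absolute value, where $\theta_e$ is the probability that the relay uses $e$. Therefore,
\begin{equation}\label{energy}
\mc{E}_k^i\leq2q_+\sum_{\text{moves}}\theta_e^2+2\rho_+\sum_{\text{contacts}}\theta_e^2.
\end{equation}

Fix $s$. The relay uses at most one contact at time $t_0+s$ and at most one move that starts at this time, and each of them involves $b_s$. An agent is within distance $h$ of at most nine points of $h\Lambda$, and an event involves at most two agents. So $\theta_e\leq\min\{1,18\pi_s\}$ for these events. Their probabilities $\theta_e$ sum to at most one for each of the two types. By Eq.~\eqref{pi}, each sum in Eq.~\eqref{energy} is thus at most
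\begin{equation*}
\sum_{s=0}^{2L}\min\{1,18\pi_s\}\leq2\Big(9+\sum_{s\geq9}\frac{72}{s^2}\Big)\leq36,
\end{equation*}
and the theorem follows.
\end{proof}

\section{Conclusions}\label{sec7}
We have shown that mobile agents with two-way contacts and linear measurements can match the best linear unbiased estimate that unlimited data sharing would give them, while storing a number of quantities that does not grow with time. No condition on the motion is needed. For nonsingular contact noise, quadratic memory is sufficient, and it is necessary for exact algorithms with continuous memory. For noiseless virtual convex hulls, a fixed number of slices of any lengths gives the exact locations. With noise, one anchor gives a bounded error over an arbitrarily large square that slowly moving agents keep covered. Our noisy results assume known headings, and our memory bounds assume exact arithmetic. Uncertain headings, lost messages, and a numerically stable algorithm with quadratic memory are left open.

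\appendices
\section{Proof of Lemma~\ref{lem1}}\label{app1}
\begin{proof}
By induction over events, the memory of agent $i$ depends on the measurements only through $\mb{y}_Z$, where $Z=\mc{V}_i$. An affine unbiased estimate of $c\mb{x}^\ast$ therefore has the form $\lambda\mb{y}_Z$ with $\lambda H_Z=c$. This proves the first claim.

For the second, give $\mb{x}^\ast$ the prior $\mc{N}(0,tI)$, independent of the noise. The supremum of the mean-square error is at least its average under this prior. The conditional mean is linear in $\mb{y}_Z$, so in each coordinate this average is at least
\begin{equation}\label{bayes}
\min_\lambda\left(t\|\lambda H_Z-c\|^2+\lambda\Sigma_Z\lambda^\top\right).
\end{equation}
The function $\phi(b)=\min\{\lambda\Sigma_Z\lambda^\top:\lambda H_Z=b\}$ is nonnegative, finite, and convex on the row space of $H_Z$, and hence continuous there. As $t\to\infty$, Eq.~\eqref{bayes} thus tends to $\phi(c)$ if $c$ lies in this row space, and to infinity otherwise. We conclude by adding the two coordinates.
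\end{proof}

\section{Proof of Lemma~\ref{lem2}}\label{app2}
\begin{proof}
Write $K$ for $K_{\mc{V}_i}$, and let $e,e'$ be in the same zone of $\mc{V}_i$. We first show that
\begin{equation}\label{exit}
f\notin\mc{V}_i\ \text{ and }\ e\preceq f\quad\Longrightarrow\quad e'\preceq f.
\end{equation}
A sequence from $e$ to $f$ has successive events $f_1\in\mc{V}_i$ and $f_2\notin\mc{V}_i$, which share an agent $l$. Then $l\in K(e)=K(e')$, so $e'\preceq f_3$ for some event $f_3\in\mc{V}_i$ of $l$. Since $\mc{V}_i$ is closed, $f_3$ occurs before $f_2$. Hence $e'\preceq f_3\preceq f_2\preceq f$.

(i) Suppose that $e\in\mc{V}_j$, so that $e\preceq f$ for the latest event $f$ of $j$. If $f\notin\mc{V}_i$, then $e'\preceq f$ by Eq.~\eqref{exit}. If $f\in\mc{V}_i$, then $j\in K(e)=K(e')$, so $e'$ precedes an event of $j$, and again $e'\preceq f$. Thus $e'\in\mc{V}_j$.

(ii) Let $l\in K_W(e)$, so that $e\preceq f$ for some event $f\in W$ of $l$. If $f\in\mc{V}_i$, then $l\in K(e')\subseteq K_W(e')$. Otherwise, $e'\preceq f$ by Eq.~\eqref{exit}, and again $l\in K_W(e')$. By symmetry, $K_W(e)=K_W(e')$.

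(iii) If $f_1\preceq f_2$, then $K(f_1)\supseteq K(f_2)$. Along the events of one agent in $\mc{V}_i$, the labels thus form a nonincreasing sequence of nonempty subsets of $\Omega$. Such a sequence takes at most $N$ values, each on consecutive terms.
\end{proof}

\section{Proof of Lemma~\ref{lem3}}\label{app3}
\begin{proof}
Let $\lambda=(\lambda_1,\ldots,\lambda_p)$ be admissible for $Z$. A location interior to $Z_s$ is interior to $Z$ and occurs in no other part. Hence each $\lambda_s$ is admissible for $Z_s$. The parts have uncorrelated noises, so applying Eq.~\eqref{summary} to each of them gives a row vector $\mu$ with
\begin{equation}\label{stack}
\mu H=\lambda H_Z,\qquad\mu\Sigma\mu^\top\leq\lambda\Sigma_Z\lambda^\top.
\end{equation}
If $Z=\mc{V}_i$, the current location of $i$ is not interior, so every feasible $\lambda$ in Eq.~\eqref{blue} is admissible. By Eq.~\eqref{stack}, the stacked problem has a minimum no larger than the original one. Each $\mu\mb{y}$ is also a linear function of the raw data, and (ii) follows.

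For (i), let $\mc{L}$ be the space of all $\mu$ such that $\mu H$ vanishes outside $\partial Z$, and let $\mc{L}_0=\{\mu:\mu H=0\}$. Choose a basis of a complement of $\mc{L}_0$ in $\mc{L}$. Replace each basis vector $\mu$ by a vector of $\mu+\mc{L}_0$ on which the quadratic form of $\Sigma$ is least; a nonnegative quadratic function attains its minimum. The new vectors span a complement $\mc{L}_1$, with $\mu_1\Sigma\mu_0^\top=0$ for all $\mu_1\in\mc{L}_1$ and $\mu_0\in\mc{L}_0$. The map $\mu\mapsto\mu H$ is injective on $\mc{L}_1$, so $\dim\mc{L}_1\leq2|\partial Z|$.

Let the rows of $R$ be a basis of $\mc{L}_1$, and output $(R\mb{y},RH,R\Sigma R^\top)$. Its rows correspond to admissible combinations of the raw data. The vector $\mu$ in Eq.~\eqref{stack} lies in $\mc{L}$, so $\mu=\mu_1+\mu_0$ with $\mu_1\in\mc{L}_1$ and $\mu_0\in\mc{L}_0$. We have $\mu_1H=\mu H$ and
\begin{equation*}
\mu_1\Sigma\mu_1^\top=\mu\Sigma\mu^\top-\mu_0\Sigma\mu_0^\top\leq\lambda\Sigma_Z\lambda^\top.
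\end{equation*}
The output is therefore a summary of $Z$. If $\Sigma=I$, we may take the rows of $R$ orthonormal, and then $R\Sigma R^\top=I$.
\end{proof}

\end{document}
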